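\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\ki}{\mathcal K_\infty}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hb}{\bar h}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ios}{\textsc{ios}}
\newcommand{\rios}{\textsc{r-ios}}
\newcommand{\oag}{\textsc{o-ag}}
\newcommand{\ogs}{\textsc{o-gs}}
\newcommand{\olgs}{\textsc{ol-gs}}
\newcommand{\igs}{\textsc{i-gs}}
\newcommand{\ubibs}{\textsc{ubibs}}
\newcommand{\Barb}{Barb\u{a}lat}

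\begin{document}

\begin{center}
{\large\bf Converse \Barb\ Theorems for Linear Uncertain\\
and Robustly Convergent Nonlinear Delay Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent
{\bf Abstract.}
In adaptive control, convergence of an output is usually deduced from a Lyapunov functional that dissipates the output, together with \Barb's lemma. Such convergence is weaker than input-to-output stability (\ios), so the converse Lyapunov theorems for \ios\ do not apply to it. We prove converse theorems for this method for systems with bounded delays. For linear systems whose coefficients and delays vary arbitrarily in a compact set, the convergence of each unforced output to zero already implies the existence of a convex functional that dissipates the output. No stability, uniformity, or boundedness of the state is assumed. For the same systems, the output asymptotic gain property is equivalent to an \ios\ estimate on the decreasing rearrangement of the output. The best rate in this estimate is either at least exponential, and then the system is \ios, or no faster than a power of $t$. For nonlinear systems that are Lipschitz on bounded sets, we characterize the existence of a positive definite, radially unbounded functional with the same regularity that dissipates the output. It exists exactly when global stability survives additive perturbations of small integral and the output converges along all bounded solutions with integrable perturbations.\par}

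\section{Introduction}

There are two common ways to express that an output $y$ is regulated to zero. The first is input-to-output stability (\ios), introduced in the form used here in \cite{SW99}. It asks for a decay estimate that is uniform over bounded sets of initial states. It has Lyapunov characterizations for delay-free systems \cite{SW00} and for delay systems \cite{KPJ}, see also the survey \cite{survey}. The second only asks that $y(t)\to0$ along each trajectory. This is what most designs in adaptive control deliver. The standard proof finds a functional $V\ge0$ with
\begin{equation}\label{e-intro}
\dot V\le-\alpha(|y|)
\end{equation}
and then applies \Barb's lemma \cite{Barbalat,KKK}.

The two properties differ even for the basic error model
\[
\dot x_1=-x_1+d(t)x_2,\qquad \dot x_2=-d(t)x_1,\qquad y=x_1,
\]
with an arbitrary regressor $d(t)\in[-1,1]$. Here \eqref{e-intro} holds with $V=|x|^2$, but a burst of the output can be postponed as long as one wishes by keeping $d=0$. Further examples, and conditions that restore uniformity, are given in \cite{OCS} and \cite{KC}.

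Gallolu Kankanamalage, Lin and Wang \cite{KLW} compare the output stability notions for delay systems, and they take care not to assume bounded states. They note that \ios\ implies output global stability (\ogs) and the output asymptotic gain property (\oag), and that the converse fails. The converse can be recovered by strengthening the hypotheses: by output Lagrange stability for delay-free systems \cite{ISW}, or by a uniform asymptotic gain in general \cite{BDM}. We keep the hypotheses and ask what they do imply. Does trajectory-wise convergence contain any uniform estimate? Can it always be proved by \eqref{e-intro}?

Our first contribution answers both questions for linear systems whose coefficients and bounded delays vary arbitrarily in a compact set. This class contains switched systems, systems with time-varying delays, and linear adaptive error models with arbitrary bounded regressors. If every output is bounded, then the outputs are uniformly bounded (Theorem~\ref{t-ub}). If every unforced output tends to zero, then \eqref{e-intro} holds for a convex functional (Theorem~\ref{t-lin}). The state may be unbounded in both results. It follows that \oag\ is equivalent to the \ios\ estimate with $|y|$ replaced by its decreasing rearrangement. Thus one cannot say when the bursts occur, but their total duration is uniformly bounded. Theorem~\ref{t-gap} locates \ios\ within this picture: a system with the \oag\ property is \ios\ exactly when its rearranged unforced outputs decay, uniformly, faster than every power of $t$.

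Our second contribution concerns nonlinear systems, where convergence alone is not enough (Example~\ref{ex-nl}). Theorem~\ref{t-nl} gives a necessary and sufficient condition for \eqref{e-intro} to hold with a positive definite, radially unbounded functional that is Lipschitz on bounded sets. The condition is robustness to integrable additive perturbations. Theorem~\ref{t-nlag} shows that \ogs\ and \oag\ are again equivalent to the rearranged estimate, provided that the states are uniformly bounded and that an additive input acts on every equation.

The closest predecessor of Theorem~\ref{t-lin} is due to Vladimirov, Elsner and Beyn \cite{VEB}. For a finite set of matrices, they show that if the steps $x_{k+1}-x_k$ of all trajectories tend to zero, then some norm decreases at every nonzero step. We do not know of an earlier result for general outputs, even without delays. The converse theorems in \cite{HMS} for uncertain linear delay systems concern exponential stability of the state. Theorem~\ref{t-ub} is related to the boundedness theorem of Berger and Wang for matrix products \cite{BW}, and to the reduction of switched systems to their observable part in \cite{CMS}. Its proof must cope with solution operators that act on an infinite-dimensional space and are not invertible. Our main tool is the output redefinition of \cite{SW99,KLW}, which for linear systems is a seminorm in which all solution operators are nonexpansive.

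The nonlinear results use Easton's chains with small total jump \cite{Easton}. The relation of these chains to Lipschitz Lyapunov functions was found in \cite{FP} for homeomorphisms of compact spaces, and extended to flows in \cite{BF}. The stability part of Theorem~\ref{t-nl} follows the theory of integral stability \cite{Vrkoc,CY}. The dissipating functionals are built as available storages in the sense of \cite{Willems}.

Sections~\ref{s-pre} and~\ref{s-notions} describe the systems and the stability notions. The linear results are stated in Sections~\ref{s-lin} and~\ref{s-gap}, and the nonlinear ones in Section~\ref{s-nl}. Section~\ref{s-proofs} contains the proofs, and Section~\ref{s-concl} discusses the limits of the results. Two preliminary lemmas are proved in the Appendix.

{\it Notations.} We write $|\cdot|$ for the Euclidean norm, $r_+=\max\{r,0\}$, and $\meas$ for Lebesgue measure. The classes $\mathcal K$, $\ki$ and $\kl$ have their usual meaning. Fix $\theta>0$. The space $\X=C([-\theta,0],\R^n)$ carries the maximum norm $\|\cdot\|$, and $\B_R$ is its closed ball of radius $R$ about $0$. History segments are $x_t(s)=x(t+s)$. For inputs, $\|u\|$ is the essential supremum and $\|u\|_1$ is the $L_1$ norm on $[0,\infty)$. A piecewise constant function has finitely many switches on each bounded interval.

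\section{Preliminaries}\label{s-pre}

Let $D$ be a nonempty compact subset of a Euclidean space. A {\it signal} is a measurable function $d:[0,\infty)\to D$. The linear systems of this work have the form
\begin{equation}\label{e-lin}
\dot x(t)=A(d(t))x_t+B(d(t))u(t),\qquad y(t)=Cx_t .
\end{equation}
Here $A(d):\X\to\R^n$ and $C:\X\to\R^p$ are bounded linear maps, $d\mapsto A(d)\xi$ is continuous for each $\xi\in\X$, and $B$ is a continuous matrix function. A typical case is $A(d)\xi=A_0(d)\xi(0)+A_1(d)\xi(-d_1)$ with $d_1\in[0,\theta]$. A finite set $D$ gives a switched system. The input $u$ is measurable and locally essentially bounded.

The nonlinear systems have the form
\begin{equation}\label{e-nl}
\dot x(t)=f(x_t,d(t))+w(t),\qquad y(t)=h(x_t),
\end{equation}
with a locally integrable perturbation $w$. We assume that $f$ is continuous, and Lipschitz on bounded subsets of $\X$ uniformly in $d\in D$. We assume that $h$ is uniformly continuous on bounded sets and that $h(0)=0$. Then $f$ is bounded on bounded sets, and $|h(\xi)|\le\pi(\|\xi\|)$ for some $\pi\in\ki$. Each initial state $x_0=\xi$ gives a unique maximal solution, which is global if it is bounded \cite{HL}. A solution is {\it unforced} if $u\equiv0$, respectively $w\equiv0$.

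For unforced solutions of \eqref{e-lin} we write $x_t=\Phi_d(t)\xi$ and $y(t,\xi,d)=C\Phi_d(t)\xi$. By the uniform boundedness principle, $a:=\sup_{D}\|A(d)\|$ is finite, and $\|\Phi_d(t)\|\le e^{at}$. By the Arzel\`a--Ascoli theorem, the set
\begin{equation}\label{e-K}
K=\text{closure of }\{\Phi_d(\theta)\xi:\ \|\xi\|\le1,\ d\text{ a signal}\}
\end{equation}
is compact.

We will also interpolate between signals. Given piecewise constant signals $d^0,d^1$ and a state $\xi$, let $x^s$ be the solution of
\begin{equation}\label{e-mix}
\dot x(t)=\bigl[(1-s)A(d^0(t))+sA(d^1(t))\bigr]x_t,\qquad x_0=\xi .
\end{equation}
For complex $s$ the equation is read in the complexification of $\X$.

\begin{lemma}\label{l-mix}
Let $T>0$.
\begin{enumerate}
\item[(a)] Each unforced solution of \eqref{e-lin}, and each $x^s$ with $s\in[0,1]$, is a uniform limit on $[0,T]$ of unforced solutions with the same initial state and piecewise constant signals.
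\item[(b)] For $t\in[0,T]$, the map $s\mapsto x^s_t$ is entire, and $\|x^s_t\|\le e^{2a(1+2|s|)T}\|\xi\|$.
\item[(c)] For $s\in[0,1]$, $\|x^s_T-x^0_T\|\le 2aTe^{2aT}s\|\xi\|$.
\end{enumerate}
\end{lemma}

The next lemma is a form of the classical minimum modulus estimate.

\begin{lemma}\label{l-small}
For each $Q\ge1$ there are $c,\kappa>0$ with the following property. Let $\varphi$ be entire, with $|\varphi(s)|\le Q|\varphi(1)|$ for $|s-1|\le4$. Then, for every $\delta\in(0,1]$,
\[
\meas\{s\in[0,\delta]:\ |\varphi(s)|\ge c\,\delta^\kappa|\varphi(1)|\}\ge\delta/2 .
\]
\end{lemma}

\section{Notions of Output Stability and Output Convergence}\label{s-notions}

We first recall the notions in \cite{SW99,KLW}. A forward complete system with input $u$ and output $y=h(x_t)$ has one of the following properties if the corresponding estimate holds, for some $\beta\in\kl$ and $\sigma,\gamma\in\ki$, for all initial states, bounded inputs, signals, and $t\ge0$:
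\begin{align*}
\text{\ios:}&\quad |y(t)|\le\beta(\|\xi\|,t)+\gamma(\|u\|),\\
\text{\ogs:}&\quad |y(t)|\le\max\{\sigma(\|\xi\|),\gamma(\|u\|)\},\\
\text{\olgs:}&\quad |y(t)|\le\max\{\sigma(|h(\xi)|),\gamma(\|u\|)\},\\
\text{\oag:}&\quad \limsup_{t\to\infty}|y(t)|\le\gamma(\|u\|).
\end{align*}
The third is output Lagrange stability. If $h(\xi)=h_0(\xi(0))$, its version {\it in the history norm} has $\max_s|h_0(\xi(s))|$ in place of $|h(\xi)|$. The system is \ubibs\ (uniformly bounded-input bounded-state) if, for each $r$, the solutions with $\|\xi\|\le r$ and $\|u\|\le r$ have a common bound on $[0,\infty)$.

The decreasing rearrangement of an output is
\[
y^*(t)=\inf\bigl\{c\ge0:\ \meas\{\tau\ge0:|y(\tau)|>c\}\le t\bigr\}.
\]
So $y^*(t)\le c$ means that $|y|\le c$ outside a set of times of measure at most $t$. Since $y$ is continuous, $y^*(0)=\sup|y|$. If $y$ is uniformly continuous and $\limsup|y|>c$, then $|y|>c$ on a set of infinite measure. Hence, for uniformly continuous $y$,
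\begin{equation}\label{e-star}
\limsup_{t\to\infty}|y(t)|\le\lim_{t\to\infty}y^*(t).
\end{equation}

\begin{definition}
A forward complete system is {\it \ios\ after rearrangement} (\rios) if there are $\beta\in\kl$ and $\gamma\in\ki$ such that all trajectories satisfy
\[
y^*(t)\le\beta(\|\xi\|,t)+\gamma(\|u\|),\qquad\forall\,t\ge0 .
\]
\end{definition}

The \ios\ property is the special case in which the exceptional set of times is the interval $[0,t)$.

\begin{definition}
A {\it \Barb\ functional} for \eqref{e-nl}, or for \eqref{e-lin} with $h=C$, is a map $V:\X\to[0,\infty)$ that is Lipschitz on bounded sets and, for some $\alpha_1,\alpha_2,\alpha\in\ki$, satisfies
\[
\alpha_1(|h(\xi)|)\le V(\xi)\le\alpha_2(\|\xi\|),\qquad\forall\,\xi\in\X,
\]
and, along all unforced solutions,
\begin{equation}\label{e-diss}
V(x_t)+\int_0^t\alpha(|y(\tau)|)\,d\tau\le V(\xi).
\end{equation}
\end{definition}

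For functionals with this regularity, \eqref{e-diss} is the integral form of \eqref{e-intro} with $\dot V$ understood as Driver's derivative, see \cite[Section~2]{survey}.

\section{The Converse Theorem for Linear Systems}\label{s-lin}

Let $\Z$ be the unobservable subspace of \eqref{e-lin}, that is, the set of all $\xi$ with $y(\cdot,\xi,d)\equiv0$ for every signal $d$. It is closed and invariant under every $\Phi_d(t)$. We begin with a uniform boundedness principle with respect to signals.

\begin{theorem}\label{t-ub}
Assume that the output of \eqref{e-lin} is bounded for each initial state, each piecewise constant signal, and each bounded piecewise constant input. Then there is $M>0$ such that, for all initial states, signals and bounded inputs:
\begin{enumerate}
\item[(a)] $|y(t)|\le M(\|\xi\|+\|u\|)$ for all $t\ge0$;
\item[(b)] $y$ is Lipschitz on $[\theta,\infty)$ with constant $M(\|\xi\|+\|u\|)$;
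\item[(c)] if $u\equiv0$, then $\dist(x_t,\Z)\le M\|\xi\|$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The discrete-time analogue of (a) is false. Switch between the maps $(x_1,x_2)\mapsto(2x_1,0)$ and $(x_1,x_2)\mapsto(0,x_1)$, and let $y=x_2$. Each output is eventually zero, but the outputs starting from $(1,0)$ have no common bound, because the growing state is erased as soon as it is observed. The solution operators of a delay system can erase states too. The proof will show that in continuous time the state can always be observed without being erased.

To state the main result, define for the unforced system
\[
b(t)=\sup\{y^*(t):\ \|\xi\|\le1,\ d\text{ a signal}\}.
\]

\begin{theorem}\label{t-lin}
The following are equivalent for system \eqref{e-lin} with $u\equiv0$:
\begin{enumerate}
\item[(a)] $y(t)\to0$ for each initial state and each piecewise constant signal.
\item[(b)] $y(t)\to0$ for each initial state and each signal.
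\item[(c)] $b(0)<\infty$, and $b(t)\to0$ as $t\to\infty$.
\item[(d)] The system has a \Barb\ functional.
\end{enumerate}
In (d), both $V$ and $\alpha$ can be chosen convex, with $V(\xi)\ge|C\xi|$.
\end{theorem}

\begin{corollary}\label{c-rios}
System \eqref{e-lin} has the \oag\ property if and only if it is \rios. In that case it is \ogs, and $y^*(t)\le b(t)\|\xi\|+M\|u\|$.
\end{corollary}

\begin{proof}
The \oag\ property gives the hypothesis of Theorem~\ref{t-ub} and condition (b) of Theorem~\ref{t-lin}. The output is the sum of the unforced output and the response from $\xi=0$, and the latter is at most $M\|u\|$. This proves the estimate, and $b(t)r$ is majorized by a $\kl$ function. Conversely, \rios\ implies that the outputs for bounded inputs are bounded. They are then uniformly continuous by Theorem~\ref{t-ub}(b), and \eqref{e-star} gives \oag.
\end{proof}

The rate $\alpha$ cannot be prescribed, even for planar systems without delay.

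\begin{example}\label{ex-lin}
Let $\phi\in\mathcal K$ with $\phi\le1$, let $D=[0,1]$, and consider
\[
\dot x_1=-\phi(d)x_1,\qquad \dot x_2=-x_2+d\,x_1,\qquad y=x_2 .
\]
For $\ve\in(0,1]$ one has $d|x_1|\le\ve|x_1(0)|+\phi(d)|x_1|/\phi(\ve)$, and the last term is integrable. Hence $\limsup|y|\le\ve|x_1(0)|$, and every output tends to zero. With $d\equiv\ve$ and $x(0)=(1,0)$, one has $y\ge\ve/5$ on $[1,1/\phi(\ve)]$. So $b$ decays arbitrarily slowly for suitable $\phi$, and any rate in \eqref{e-diss} satisfies $\alpha(\ve/5)=O(\phi(\ve))$ as $\ve\to0$. For $\phi(d)=e^{-1/d}$, this excludes every power $\alpha(r)=cr^q$.
\end{example}

\section{R-IOS and IOS}\label{s-gap}

The rearrangement discards the times at which the output is large. For linear systems it nevertheless determines whether the convergence is uniform.

\begin{theorem}\label{t-gap}
Assume that \eqref{e-lin} with $u\equiv0$ satisfies the conditions of Theorem~\ref{t-lin}. Then exactly one of the following holds.
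\begin{enumerate}
\item[(i)] There are $c,\lambda>0$ such that $|y(t)|\le ce^{-\lambda t}\|\xi\|$ along all unforced solutions.
\item[(ii)] There are $c,\kappa>0$ such that $b(t)\ge c(1+t)^{-\kappa}$ for all $t\ge0$, and no estimate $|y(t)|\le\beta(\|\xi\|,t)$ with $\beta\in\kl$ holds.
\end{enumerate}
If the unforced system is \olgs, or is \olgs\ in the history norm, then (i) holds.
\end{theorem}

In view of Corollary~\ref{c-rios}, a system \eqref{e-lin} with the \oag\ property is therefore \ios\ if and only if $t^kb(t)\to0$ for every $k$. In that case $|y(t)|\le ce^{-\lambda t}\|\xi\|+M\|u\|$.

In adaptive control, exponential stability under persistent excitation is derived from a quadratic inequality of type \eqref{e-intro}, see \cite{Anderson}. For system \eqref{e-lin}, output convergence alone suffices.

\begin{corollary}
Assume the conditions of Theorem~\ref{t-lin}, and let $T,G>0$. Call a signal {\it exciting} if, for every $t_0\ge0$, every unforced solution that starts at time $t_0$ satisfies
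\[
\|x_{t_0+T}\|\le G\max_{t_0\le t\le t_0+T}|y(t)| .
\]
Then there are $c,\lambda>0$ such that $\|\Phi_d(t)\|\le ce^{-\lambda t}$ for all exciting signals $d$.
\end{corollary}

\begin{proof}
Let $\|\xi\|=1$ and $\ve=1/(2G)$. Suppose that $|y|$ reaches $\ve$ on an interval $[\theta+iT,\theta+(i+1)T]$. By Theorem~\ref{t-ub}(b), applied with $B=0$, $|y|\ge\ve/2$ on a part of that interval of measure at least $\min\{T/2,\ve/(2M)\}$. Since $b(t)\to0$, there are at most $N$ such intervals, with $N$ independent of $\xi$ and $d$. So for an exciting signal, $\|x_t\|\le1/2$ at some $t\in[T,\theta+(N+1)T]$. Shifts of exciting signals are exciting. Iterating, and using $\|\Phi_d(t)\|\le e^{at}$ in between, gives the result.
\end{proof}

\section{Robust Output Convergence for Nonlinear Systems}\label{s-nl}

Theorem~\ref{t-lin} does not extend to nonlinear systems without a further hypothesis.

\begin{example}\label{ex-nl}
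With $\omega=x_2^2+x_3x_4^2x_1^2$, consider
\[
\dot x_1=-\omega x_2,\quad \dot x_2=\omega x_1,\quad \dot x_3=-x_4^2x_3,\quad \dot x_4=0,\qquad y=x_2 .
\]
The norm $|x|$ does not increase. Write $(x_1,x_2)=\rho(\cos\psi,\sin\psi)$. Then $\rho$ is constant, and for $\rho>0$,
\[
\dot\psi=\rho^2\bigl(\sin^2\psi+c(t)\cos^2\psi\bigr),\qquad c(t)=x_3(0)x_4^2e^{-x_4^2t}.
\]
So $\psi$ is the Pr\"ufer angle of a solution of $\ddot v+\rho^4c(t)v=0$, with $v=0$ exactly when $\cos\psi=0$. Since $t^2c(t)\to0$, Kneser's criterion shows that $v$ has finitely many zeros. Hence $\psi$ is bounded. As $c$ is integrable, $\int_0^\infty y^2<\infty$, and $y\to0$ along every solution.

Now take $\rho=x_3(0)=1$ and $x_4=q\in(0,1]$. Then $c\ge q^2/e$ on $[0,q^{-2}]$, so by Sturm comparison the number of zeros of $v$ tends to infinity as $q\to0$. Since $0<\dot\psi\le1$, between two zeros the solution spends at least one unit of time in $\{|y|\ge1/2\}$. Thus the system is not \rios, and it has no \Barb\ functional.
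\end{example}

The missing hypothesis is robustness to integrable perturbations. We use a global form of integral stability \cite{Vrkoc}.

\begin{definition}
System \eqref{e-nl} is {\it integrally globally stable} (\igs) if there is $\sigma\in\ki$, and for each $r>0$ there is $\delta(r)>0$, such that for all signals
\[
\|\xi\|\le r,\quad\|w\|_1\le\delta(r)\quad\Longrightarrow\quad\|x_t\|\le\sigma(r),\quad\forall\,t\ge0 .
\]
\end{definition}

\begin{theorem}\label{t-nl}
Under the assumptions of Section~\ref{s-pre}, the following are equivalent for \eqref{e-nl}:
\begin{enumerate}
\item[(a)] The system is \igs, and $y(t)\to0$ along every bounded solution with $\|w\|_1<\infty$.
\item[(b)] The system has a \Barb\ functional with $V(\xi)\ge\alpha_0(|\xi(0)|)$ for some $\alpha_0\in\ki$.
\end{enumerate}
In (b), the functional can be chosen so that $V(\xi)\ge\alpha_0(\|\xi\|)$.
\end{theorem}

Thus an \igs\ system either has a Lyapunov proof of output convergence, or some integrable perturbation causes infinitely many output bursts of a fixed size. Note that $\alpha$ in \eqref{e-diss} does not depend on the size of the state.

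When an additive disturbance is part of the input, the \oag\ property itself supplies the robustness.

\begin{theorem}\label{t-nlag}
Consider the system
\[
\dot x(t)=f(x_t,u_1(t))+u_2(t),\qquad y(t)=h(x_t),
\]
with input $u=(u_1,u_2)\in\R^m\times\R^n$, where $f$ is Lipschitz on bounded sets and $h$ is as in \eqref{e-nl}. Assume that it is \ubibs. Then it is \rios\ if and only if it has the \ogs\ and \oag\ properties.
\end{theorem}

\section{Proofs}\label{s-proofs}

\subsection{Proof of Theorem \ref{t-ub}}

We first treat the case $B=0$. Following \cite{SW99,KLW}, define
\[
\hb(\xi)=\sup\{|y(t,\xi,d)|:\ t\ge0,\ d\text{ a signal}\}\in[0,\infty].
\]
By Lemma~\ref{l-mix}(a), piecewise constant signals give the same supremum. The set $E=\{\xi:\hb(\xi)<\infty\}$ is a linear subspace, and $\hb$ is a seminorm on $E$ with kernel $\Z$. Since signals can be concatenated,
\begin{equation}\label{e-mono}
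|C\xi|\le\hb(\xi),\qquad \hb(\Phi_d(t)\xi)\le\hb(\xi).
\end{equation}
The next two lemmas do not use the hypothesis of the theorem.

\begin{lemma}\label{l-closed}
The subspace $E$ is closed, and $\hb(\xi)\le M_0\|\xi\|$ on $E$ for some $M_0$.
\end{lemma}

\begin{proof}
By \eqref{e-mono}, $E$ and its closure $\overline E$ are invariant under every $\Phi_d(t)$. Let $K$ be as in \eqref{e-K}. The set $K\cap\overline E$ is compact, so it is covered by finitely many balls of radius $1/2$ with centers $\eta_i\in E$. Let $H=\max_i\hb(\eta_i)$, and define the finite number
\[
m(T)=\sup\{|y(t,\xi,d)|:\ t\le T,\ \xi\in\overline E,\ \|\xi\|\le1,\ d\text{ a signal}\}.
\]
Take $\xi\in\overline E$ with $\|\xi\|\le1$. Then $\Phi_d(\theta)\xi=\eta_i+\zeta$ for some $i$ and some $\zeta\in\overline E$ with $\|\zeta\|\le1/2$. Hence $|y(t,\xi,d)|\le H+m(T)/2$ for $\theta\le t\le T$. It follows that
\[
m(T)\le M_0:=\max\{\|C\|e^{a\theta},\,2H\}
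\]
for every $T$. So $\hb\le M_0\|\cdot\|$ on $\overline E$, and in particular $\overline E=E$.
\end{proof}

\begin{lemma}\label{l-peek}
Let $\xi\notin E$ and $c>0$. Then there are $T\ge1$ and a piecewise constant signal $d$ such that $|y(T,\xi,d)|>c$ and $\Phi_d(T)\xi\notin E$.
\end{lemma}

\begin{proof}
The outputs from $\xi$ have a common bound on $[0,1]$, and $\hb(\xi)=\infty$. So $|y(T,\xi,d^1)|>c$ for some $T\ge1$ and some piecewise constant $d^1$. There is also a piecewise constant $d^0$ with $\Phi_{d^0}(T)\xi\notin E$. Indeed, otherwise Lemma~\ref{l-closed} would give $\hb(\xi)\le M_0e^{aT}\|\xi\|$.

Let $x^s$ solve \eqref{e-mix}. Since $E$ is closed, some bounded linear functional $\ell$ vanishes on $E$ and has $\ell(x^0_T)\ne0$. By Lemma~\ref{l-mix}(b), the function $s\mapsto\ell(x^s_T)$ has finitely many zeros in $[0,1]$. Hence, for some $s<1$ close to $1$,
\[
|Cx^s_T|>c\qquad\text{and}\qquad\ell(x^s_T)\ne0 .
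\]
Both conditions are open. By Lemma~\ref{l-mix}(a), they hold with $\Phi_d(T)\xi$ in place of $x^s_T$ for some piecewise constant $d$.
\end{proof}

Suppose that some $\xi$ is not in $E$. Apply Lemma~\ref{l-peek} with $c=1,2,\dots$, each time starting from the state reached before. The concatenated signal is piecewise constant and its output is unbounded, contrary to the hypothesis. So $E=\X$, and Lemma~\ref{l-closed} gives (a). In particular, $\hb$ is continuous.

Write $[\xi]=\dist(\xi,\Z)$. Since $\Z$ is invariant, $[\Phi_d(t)\xi]\le e^{at}[\xi]$. The function $\hb$ is positive on the compact set $\{\eta\in K:[\eta]\ge1/2\}$. So there is $c$ with $[\eta]\le\frac12+c\,\hb(\eta)$ on $K$. By homogeneity and \eqref{e-mono}, $[\Phi_d(\theta)\xi]\le\frac12\|\xi\|+c\,\hb(\xi)$. Replace $\xi$ by $\xi+\nu$ and take the infimum over $\nu\in\Z$. This gives
\begin{equation}\label{e-DF}
[\Phi_d(\theta)\xi]\le\tfrac12[\xi]+c\,\hb(\xi).
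\end{equation}
Since $\hb(x_t)\le M_0\|\xi\|$, iteration of \eqref{e-DF} gives $[x_t]\le M_1\|\xi\|$ for all $t\ge0$ and some $M_1$. This is (c).

Put $M_2=M_1+1$. For $\|\xi\|\le1$ we obtain
\begin{equation}\label{e-mod}
x_t\in\Z+\B_{M_2}\quad(t\ge0),\qquad x_t\in\Z+M_2K\quad(t\ge\theta).
\end{equation}
For $t\ge\theta$, the output on $[t,t+1]$ is therefore a shift of the output on $[\theta,\theta+1]$ of a solution starting in $\B_{M_2}$. The latter is Lipschitz with constant $\|C\|ae^{a(\theta+1)}M_2$. This proves (b).

For general $B$, apply what has been proved to the unforced system
\[
\dot x(t)=A(d(t))x_t+B(d(t))v(t)z(t),\qquad\dot z(t)=0,\qquad y(t)=Cx_t,
\]
where $z$ is scalar and the signal is $(d,v)$ with $|v|\le1$. Its outputs are those of \eqref{e-lin} with $u=z(0)v$, so it satisfies the hypothesis. Taking $z\equiv\|u\|$ gives (a) and (b). Statement (c) does not involve $B$.\qed

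\subsection{Proof of Theorem \ref{t-lin}}

Assume (a). By Theorem~\ref{t-ub} with $B=0$, we have $\hb\le M_0\|\cdot\|$, and \eqref{e-DF} and \eqref{e-mod} hold. Call $\eta\in\X$ {\it recurrent} if, for every $\delta>0$, there are arbitrarily large $T$ and piecewise constant signals $d$ with
\[
\hb(\Phi_d(T)\eta-\eta)<\delta .
\]

\begin{lemma}\label{l-rec}
Let $q$ be a seminorm on $\X$ with $q\le\hb$.
\begin{enumerate}
\item[(a)] Let $\ve>0$. If $\meas\{t:q(x_t)\ge\ve\}$ is not bounded over the unforced solutions with $\|\xi\|\le1$, then some recurrent state $\eta$ has $q(\eta)\ge\ve$.
\item[(b)] If $q(x_t)\to0$ along all unforced solutions with piecewise constant signals, then $q(\eta)=0$ for every recurrent $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $j\ge1$, and cover $M_2K$ by finitely many sets of diameter less than $1/j$. By assumption, there are solutions with $q(x_t)\ge\ve$ at arbitrarily many times $t\ge\theta$ that are at least $j$ apart. By \eqref{e-mod} and the pigeonhole principle, two of the corresponding states on one solution belong, modulo $\Z$, to the same set of the cover. Both $q$ and $\hb$ vanish on the invariant subspace $\Z$. So there are $\eta_j\in M_2K$, $T_j\ge j$, and a signal $d_j$ with
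\[
q(\eta_j)\ge\ve,\qquad\hb(\Phi_{d_j}(T_j)\eta_j-\eta_j)\le M_0/j .
\]
Along a subsequence, $\eta_j\to\eta$. Then $q(\eta)\ge\ve$, and by \eqref{e-mono},
\[
\hb(\Phi_{d_j}(T_j)\eta-\eta)\le M_0/j+2\hb(\eta-\eta_j)\to0 .
\]
By Lemma~\ref{l-mix}(a), the signals $d_j$ may be replaced by piecewise constant ones.

(b) Let $\eta$ be recurrent and $\delta>0$. Choose $P_j=\Phi_{d_j}(T_j)$ with $T_j\ge1$, $d_j$ piecewise constant, and $\hb(P_j\eta-\eta)<2^{-j}\delta$. By \eqref{e-mono},
\[
\hb(P_j\cdots P_1\eta-\eta)\le\hb(P_{j-1}\cdots P_1\eta-\eta)+\hb(P_j\eta-\eta),
\]
so the left side is less than $\delta$ for all $j$. The solution from $\eta$ with the concatenated signal thus has $q(x_t)\ge q(\eta)-\delta$ at the times $T_1+\dots+T_j$. Hence $q(\eta)\le\delta$.
\end{proof}

{\it (a) $\Rightarrow$ (c).} Apply both parts of Lemma~\ref{l-rec} with $q(\xi)=|C\xi|$. For each $\ve>0$, we obtain a common bound on $\meas\{t:|y(t)|\ge\ve\}$ for all solutions with $\|\xi\|\le1$. So $b(t)\to0$. Also $b(0)\le M_0$.

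{\it (c) $\Rightarrow$ (d).} Note that $\hb\le b(0)\|\cdot\|$. For $j\ge1$, let
\[
V_j(\xi)=\sup_d\int_0^\infty\bigl(|y(t,\xi,d)|-1/j\bigr)_+\,dt .
\]
Since $|y|$ and $y^*$ are equimeasurable, $V_j(\xi)\le\int_0^\infty(b(t)\|\xi\|-1/j)_+\,dt$. So $V_j$ is bounded on bounded sets. It is convex, and $V_j(0)=0$. Concatenation of signals gives
\[
V_j(x_t)+\int_0^t\bigl(|y(\tau)|-1/j\bigr)_+\,d\tau\le V_j(\xi).
\]
Let $c_j=2^{-j}/(1+\sup_{\B_j}V_j)$, and define
\[
V=\hb+\sum_{j\ge1}c_jV_j,\qquad\alpha(r)=\sum_{j\ge1}c_j(r-1/j)_+ .
\]
Then $\alpha$ is a convex $\ki$ function, $V(\xi)\ge|C\xi|$, and \eqref{e-diss} holds. The functional $V$ is convex and bounded on bounded sets, hence Lipschitz on bounded sets. As $V(0)=0$, it has an upper bound $\alpha_2(\|\xi\|)$.

{\it (d) $\Rightarrow$ (b).} Every output is bounded, because $\alpha_1(|y(t)|)\le V(\xi)$. By Theorem~\ref{t-ub}(b), every output is uniformly continuous. Since $\alpha(|y|)$ is integrable, \Barb's lemma gives $y\to0$.

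The implication (b) $\Rightarrow$ (a) is trivial.\qed

\subsection{Proof of Theorem \ref{t-gap}}

The two alternatives exclude each other. Let $p(t)$ be the supremum of $\hb(x_t)$ over all unforced solutions with $\|\xi\|\le1$. It is nonincreasing.

Suppose first that $p(t)\to0$. Let $m(t)\le M_1$ be the corresponding supremum of $[x_t]$. By \eqref{e-DF}, $m(t+\theta)\le\frac12m(t)+c\,p(t)$, so $m(t)\to0$. Choose $T>0$ with $m(T)\le1/2$. Since $\Z$ is invariant, $[\Phi_d(T)\xi]\le\frac12[\xi]$ for all $\xi$ and $d$. Thus $[x_t]$ decays exponentially, uniformly in $d$. As $|y(t)|\le\|C\|\,[x_t]$, (i) holds.

From now on, suppose that $p(t)\not\to0$. Then no $\kl$ estimate holds, since it would give $p(t)\le\beta(1,t)$. As $\hb(x_t)$ is nonincreasing, Lemma~\ref{l-rec}(a) applies with $q=\hb$. It yields a recurrent state $\eta$ with $\hb(\eta)>0$. We normalize $\|\eta\|=1$.

Under either form of \olgs, $y(t)\to0$ implies $\hb(x_t)\to0$. Lemma~\ref{l-rec}(b) then excludes such an $\eta$. This proves the last statement of the theorem.

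It remains to bound $b$ from below. We follow a loop at $\eta$ many times, and on each turn we mix in a small amount of a signal that reveals $\eta$ in the output. Choose a piecewise constant $d^1$, a component $y_i$ of the output, an interval $I\subset[0,T]$ of length $|I|>0$, and $c_0>0$, such that
\[
|y_i(t,\eta,d^1)|\ge2c_0,\qquad\forall\,t\in I .
\]

\noindent{\it Claim.} There are $c_1,c_2,\kappa>0$ with the following property. Let $\delta\in(0,1]$, and let $\xi$ be reachable from $\eta$ with $\hb(\xi-\eta)\le c_0$. Then some signal steers $\xi$ to a state $\xi'$ with
\[
\hb(\xi'-\eta)\le\hb(\xi-\eta)+c_2\delta,
\]
and on the way $|y|\ge c_1\delta^\kappa$ on a set of measure at least $|I|/2$.

\medskip
To prove the claim, choose $T'\ge T$ and a piecewise constant $d^0$ with $\hb(\Phi_{d^0}(T')\eta-\eta)<\delta$. By \eqref{e-mod}, $\xi$ is congruent modulo $\Z$ to some $\zeta\in\B_{M_2}$. Let $x^s$ solve \eqref{e-mix} with initial state $\zeta$. For $t\in I$, put $\varphi_t(s)=(Cx^s_t)_i$. Then
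\[
|\varphi_t(1)|=|y_i(t,\xi,d^1)|\ge2c_0-\hb(\xi-\eta)\ge c_0 .
\]
By Lemma~\ref{l-mix}(b), $\varphi_t$ is entire, and it is bounded on $|s-1|\le4$ by a constant independent of $t,\xi,\delta$ and $d^0$. So Lemma~\ref{l-small} gives $c_1,\kappa>0$ such that, for each $t\in I$, $|\varphi_t(s)|\ge2c_1\delta^\kappa$ on at least half of $[0,\delta]$. By Fubini's theorem, there is one $s\in[0,\delta]$ for which this inequality holds on at least half of $I$.

By Lemma~\ref{l-mix}(a) and (c), there is a signal $d$ such that $|y(t,\zeta,d)|\ge c_1\delta^\kappa$ on at least half of $I$, and
\[
\|\Phi_d(T)\zeta-\Phi_{d^0}(T)\zeta\|\le c_3\delta,\qquad c_3=2aTe^{2aT}M_2+1 .
\]
Let $d=d^0$ after time $T$, and put $\xi'=\Phi_d(T')\xi$. The outputs from $\xi$ and $\zeta$ agree. Moreover, by \eqref{e-mono},
\begin{align*}
\hb(\xi'-\eta)&\le\hb(\xi'-\Phi_{d^0}(T')\xi)+\hb(\Phi_{d^0}(T')(\xi-\eta))+\hb(\Phi_{d^0}(T')\eta-\eta)\\
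&\le M_0c_3\delta+\hb(\xi-\eta)+\delta .
\end{align*}
This proves the claim with $c_2=M_0c_3+1$.

Given an integer $N\ge1$, take $\delta=\min\{1,c_0/c_2\}/N$. Starting from $\eta$, the claim can be applied $N$ times in succession. The resulting output has $|y|\ge c_1\delta^\kappa$ on a set of measure at least $N|I|/2$. So $b(t)\ge c_1\delta^\kappa$ for $t<N|I|/2$. Taking $N=\lfloor2t/|I|\rfloor+1$ gives (ii).\qed

\subsection{Proof of Theorem \ref{t-nl}}

{\it (b) $\Rightarrow$ (a).} Let a solution of \eqref{e-nl} stay in $\B_R$ on $[0,t]$. Let $L$ and $L_V$ be Lipschitz constants of $f$ and $V$ on $\B_{R+1}$. Cut $[0,t]$ into intervals of small length $\Delta$. On each of them, compare the solution with the unforced solution that starts from the same state. By Gronwall's inequality, the two differ by at most $e^{L\Delta}$ times the integral of $|w|$ over that interval. Summing \eqref{e-diss} over the intervals and letting $\Delta\to0$ gives
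\begin{equation}\label{e-pert}
V(x_t)+\int_0^t\alpha(|y(\tau)|)\,d\tau\le V(\xi)+L_V\int_0^t|w(\tau)|\,d\tau .
\end{equation}

Put $\sigma(r)=\max\{r,\alpha_0^{-1}(2\alpha_2(r))\}$, $R=\sigma(r)+1$, and $\delta(r)=\alpha_2(r)/L_V$. If $\|\xi\|\le r$ and $\|w\|_1\le\delta(r)$, then \eqref{e-pert} gives $\|x_t\|\le\sigma(r)$ for as long as the solution stays in $\B_R$. So it never leaves $\B_R$, and the system is \igs. Along a bounded solution with $\|w\|_1<\infty$, the functions $x$ and $y$ are uniformly continuous, and $\alpha(|y|)$ is integrable by \eqref{e-pert}. Hence $y\to0$.

\medskip
{\it (a) $\Rightarrow$ (b).} A {\it chain} is a right-continuous map $z$ from $[0,T]$, $T>0$, or from $[0,\infty)$, into $\X$, with the following structure. It has locally finitely many jump times $t_i>0$, and between them it consists of the history segments of an unforced solution. We call it {\it finite} if its domain is bounded. Its cost is
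\[
\cost(z)=\sum_i\|\zeta_i\|,\qquad\zeta_i=z(t_i)-z(t_i-).
\]
If a chain $z$ on $[0,T]$ is followed by a chain $z'$, the result is a chain of cost at most $\cost(z)+\|z'(0)-z(T)\|+\cost(z')$.

A jump alters a whole history segment, whereas $w$ only acts on $\dot x$. The next lemma converts the former into the latter. Put
\[
J(t)=\sum_{t_i\le t}e^{-(t-t_i)}\|\zeta_i\| .
\]
Then $J\le\cost(z)$ and $\int J\le\cost(z)$. For a chain of finite cost on $[0,\infty)$, $J(t)\to0$.

\begin{lemma}\label{l-shadow}
Let $z$ be a chain in $\B_R$ of finite cost. Let $F$ bound $|f|$ on $\B_R\times D$, and let $L$ be a Lipschitz constant of $f$ on the ball of radius $R+e^\theta\cost(z)$. Then there is a solution of \eqref{e-nl} on the domain of $z$, with $x_0=z(0)$, such that
\[
\|x_t-z(t)\|\le e^\theta J(t),\qquad|w(t)|\le(1+Le^\theta)J(t),\qquad|\dot x(t)|\le F+J(t),
\]
the last two almost everywhere.
\end{lemma}

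\begin{proof}
Extend $\zeta_i$ to a function $g^i$ on $[-\theta,\infty)$ by $g^i(\tau)=e^{-\tau}\zeta_i(0)$ for $\tau\ge0$. Its segments satisfy $\|g^i_\tau\|\le e^{\theta-\tau}\|\zeta_i\|$. Consider
\[
t\mapsto z(t)-\sum_{t_i\le t}g^i_{t-t_i}.
\]
The jumps of the two terms cancel. Between jump times, each term consists of the segments of a continuous function. Hence this map equals $t\mapsto x_t$ for a continuous function $x$, which is locally absolutely continuous for $t\ge0$. With $d$ the signal of the chain,
\[
\dot x(t)=f(z(t),d(t))+\sum_{t_i\le t}e^{-(t-t_i)}\zeta_i(0).
\]
The three bounds follow, with $w=\dot x-f(x_t,d)$.
\end{proof}

\begin{lemma}\label{l-count}
Let $g:\X\to[0,\infty)$ be uniformly continuous on bounded sets. Assume that $g(x_t)\to0$ along every bounded solution of \eqref{e-nl} for which $w$ is integrable and tends to zero. Then, for all $R,\ve>0$, there is $N$ such that every finite chain in $\B_R$ satisfies
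\[
\meas\{t:\ g(z(t))\ge\ve\}\le N(1+\cost(z)).
\]
\end{lemma}

\begin{proof}
Let $F$ be as in Lemma~\ref{l-shadow}. Let $\Gamma$ be the compact set of all $\xi\in\B_{R+1}$ that are Lipschitz with constant $F+1$. Call a chain $z$ in $\B_R$ on $[0,T]$ a {\it $\rho$-loop} if $T\ge1$, $\cost(z)\le\rho$, $g(z(0))\ge\ve$, and both $z(0)$ and $z(T)$ lie within $2\rho$ of a single point of $\Gamma$.

We first show that for some $\rho\in(0,1]$ there is no $\rho$-loop. Otherwise, take $\rho_k$-loops with $\rho_k\to0$, and let $\eta_k\in\Gamma$ be the associated points. After passing to a subsequence,
\[
\sum_k\bigl(\rho_k+\|\eta_{k+1}-\eta_k\|\bigr)<\infty .
\]
The concatenation of these loops is then a chain $z$ in $\B_R$ on $[0,\infty)$ of finite cost, with $g(z(t))\ge\ve$ at arbitrarily large times. Lemma~\ref{l-shadow} gives a bounded solution with $\|x_t-z(t)\|\to0$, whose perturbation is integrable and tends to zero. By uniform continuity, $\limsup g(x_t)\ge\ve$. This contradicts the assumption.

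Fix such a $\rho$, and cover $\Gamma$ by $m$ balls of radius $\rho$ with centers in $\Gamma$. Let $z$ be a finite chain in $\B_R$ of cost $c$, and put
\[
S=\{t\ge\theta:\ g(z(t))\ge\ve,\ e^\theta J(t)\le\rho\}.
\]
Since $\int J\le c$, the set where $g(z(t))\ge\ve$ has measure at most $\theta+e^\theta c/\rho+\meas S$.

Let $x$ be given by Lemma~\ref{l-shadow}, and let $t\in S$. For $\tau\in[t-\theta,t]$ we have $J(\tau)\le e^\theta J(t)\le1$. Hence $x_t\in\Gamma$ and $\|x_t-z(t)\|\le\rho$. So $z(t)$ is within $2\rho$ of one of the $m$ centers.

Take a maximal subset of $S$ whose points are at least $1$ apart, and assign such a center to each of its points. Between consecutive points with the same center the chain has cost greater than $\rho$, since there is no $\rho$-loop. So each center is used at most $1+c/\rho$ times. Therefore $\meas S\le2m(1+c/\rho)$.
\end{proof}

For the rest of this subsection, assume (a).

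\begin{lemma}\label{l-local}
For each $R>0$ there are $\alpha_R\in\ki$ and a $1$-Lipschitz map $V_R:\X\to[0,1]$ such that \eqref{e-diss} holds for $V_R$ and $\alpha_R$ along every unforced solution that stays in $\B_R$ on $[0,t]$.
\end{lemma}

\begin{proof}
For a finite chain $z$ in $\B_R$, let $I_j(z)=\int(|h(z(t))|-1/j)_+\,dt$. Since $h$ is bounded on $\B_R$, Lemma~\ref{l-count} with $g=|h|$ gives $N_j\ge1$ such that $I_j(z)\le N_j(1+\cost(z))$. Define
\[
W_j(\xi)=\max\Bigl\{0,\ \sup_z\bigl[I_j(z)/N_j-\cost(z)-\|\xi-z(0)\|\bigr]\Bigr\},
\]
where $z$ ranges over the finite chains in $\B_R$. Then $0\le W_j\le1$, and $W_j$ is $1$-Lipschitz. An unforced solution on $[0,t]$ that stays in $\B_R$ is a chain of zero cost, and it can be followed by any $z$. Hence
\[
W_j(\xi)\ge\frac1{N_j}\int_0^t\bigl(|y(\tau)|-1/j\bigr)_+\,d\tau+W_j(x_t).
\]
Take $V_R=\sum_{j\ge1}2^{-j}W_j$ and $\alpha_R(r)=\sum_{j\ge1}2^{-j}N_j^{-1}(r-1/j)_+$.
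\end{proof}

\begin{lemma}\label{l-weak}
There is a functional $U$, Lipschitz on bounded sets and nonincreasing along unforced solutions, with $U(0)=0$ and $U(\xi)\ge\alpha_0(\|\xi\|)$ for some $\alpha_0\in\ki$.
\end{lemma}

\begin{proof}
Fix $r>0$, let $R=\sigma(r)+3r$, and let $L$ be a Lipschitz constant of $f$ on $\B_{R+r}$. Put
\[
\delta_r=\min\{re^{-\theta},\ \delta(r)/(1+Le^\theta)\}.
\]
A chain with $z(0)\in\B_r$ and cost at most $\delta_r$ satisfies $\|z(t)\|<\sigma(r)+2r$ throughout. Indeed, suppose that $t$ is the first time at which this fails. The jumps are at most $r$, so the chain lies in $\B_R$ on $[0,t]$. Lemma~\ref{l-shadow} and \igs\ then give $\|z(t)\|\le\sigma(r)+r$, a contradiction.

Define
\[
U_r(\xi)=\min\Bigl\{\delta_r,\ \inf_z\bigl[\cost(z)+\|z(T)-\xi\|\bigr]\Bigr\},
\]
where $z$ ranges over all finite chains with $z(0)\in\B_r$, and $T$ is the final time of $z$. This map is $1$-Lipschitz. It vanishes on $\B_r$, as one sees from short pieces of solutions. It equals $\delta_r$ outside $\B_R$, by the previous paragraph. It is nonincreasing along unforced solutions, because the solution from $\xi$ can be appended to $z$. Now let
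\[
U=\sum_{k<0}2^kU_{2^k}+\sum_{k\ge0}U_{2^k}/\delta_{2^k}.
\]
The first sum is $1$-Lipschitz, and the second has finitely many nonzero terms on each bounded set. Finally, $U$ is bounded away from zero outside every ball about $0$, and it tends to infinity with $\|\xi\|$. This gives $\alpha_0$.
\end{proof}

We now combine the functionals $V_R$ along the levels of $U$. For $k\ge0$, choose $R_k$ with $\{U\le k+3\}\subset\B_{R_k}$, and put
\[
G_k=\max\{V_{R_k},\,U-k-2\},\qquad P_k=(U-k)_+\,G_k .
\]
On $\{U\ge k+3\}$ we have $G_k=U-k-2$. On the forward invariant set $\{U\le k+3\}$, both entries of the maximum are nonincreasing. So $G_k$ and $P_k$ are nonnegative and nonincreasing along all unforced solutions.

On $\{k\le U\le k+2\}$ we have $G_k=V_{R_k}$. For a solution that stays in this set on $[s,t]$, Lemma~\ref{l-local} gives
\[
P_k(x_t)-P_k(x_s)\le-(U(x_t)-k)\int_s^t\alpha_{R_k}(|y(\tau)|)\,d\tau .
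\]
By refining partitions of $[s,t]$, the factor $U-k$ can be moved inside the integral. Let $S_0=\{U\le2\}$, and $S_k=\{k+1\le U\le k+2\}$ for $k\ge1$. Then $P_k$ decreases on $S_k$ at a rate of at least $\mu_k(|y|)$, where
\[
\mu_0(r)=\alpha_0(\pi^{-1}(r))\,\alpha_{R_0}(r),\qquad\mu_k=\alpha_{R_k}\quad(k\ge1).
\]

The function $r\mapsto\min_{k\le1/r}\mu_k(r)$ is positive and nondecreasing on $(0,1]$. Choose $\alpha\in\ki$ below it on that interval. Then, for each $k$, there is $c_k>0$ with $\alpha\le c_k\mu_k$ on $[0,\pi(R_k)]$. Define
\[
V=U+\sum_{k\ge0}c_kP_k .
\]
The sum has finitely many nonzero terms on each bounded set. So $V$ is Lipschitz on bounded sets, $V(0)=0$, and
\[
V(\xi)\ge\alpha_0(\|\xi\|)\ge\alpha_0(\pi^{-1}(|h(\xi)|)).
\]
Since $U(x_t)$ is continuous and nonincreasing, $[0,t]$ splits into finitely many intervals, on each of which the solution stays in one $S_k$. On such an interval $c_kP_k$ decreases at a rate of at least $\alpha(|y|)$, and no other term increases. This proves \eqref{e-diss}.\qed

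\subsection{Proof of Theorem \ref{t-nlag}}

The \rios\ estimate at $t=0$ gives \ogs. By \ubibs, the outputs for bounded inputs are uniformly continuous, so \eqref{e-star} gives \oag.

Conversely, assume \ogs\ and \oag. We may use one function $\sigma=\gamma\in\ki$ in both. Fix $s>0$, and regard the inputs with $\|u\|\le s$ as the signals of a system \eqref{e-nl}. A perturbation $w$ that tends to zero can be absorbed into $u_2$, and after some time the total input is bounded by $2s$. By \oag\ and time invariance, Lemma~\ref{l-count} applies with $g=(|h|-\gamma(2s))_+$. Solutions are chains of zero cost, and \ubibs\ confines them to a ball. So, for all $r,s,\ve>0$, there is $T(r,s,\ve)$ such that
\begin{equation}\label{e-last}
y^*(t)\le\gamma(2s)+\ve\quad\text{whenever}\quad\|\xi\|\le r,\ \ \|u\|\le s,\ \ t\ge T(r,s,\ve).
\end{equation}

Define
\[
m(r,t)=\sup\bigl\{\bigl(y^*(t)-\gamma(4\|u\|)\bigr)_+:\ \|\xi\|\le r,\ \|u\|<\infty\bigr\}.
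\]
By \ogs, $m(r,t)\le\gamma(r)$, and only inputs with $\|u\|\le r$ contribute. Given $\ve>0$, choose $k$ with $\gamma(2^{1-k}r)\le\ve$. For $\|u\|\le r$, let $s$ be the smallest of the numbers $2^{-i}r$, $0\le i\le k$, that is at least $\|u\|$. Then $\gamma(2s)\le\gamma(4\|u\|)+\ve$. By \eqref{e-last}, $m(r,t)\le2\ve$ for $t\ge\max_{i\le k}T(r,2^{-i}r,\ve)$.

So $m$ is nondecreasing in $r$, bounded by $\gamma(r)$, and decreases to zero in $t$. It is therefore majorized by the $\kl$ function
\[
\beta(r,t)=re^{-t}+\int_1^2\!\int_{t-1}^tm(vr,\tau_+)\,d\tau\,dv .
\]
Thus $y^*(t)\le\beta(\|\xi\|,t)+\gamma(4\|u\|)$.\qed

\section{Conclusion}\label{s-concl}

For linear systems with bounded delays and arbitrary variations in a compact set, \Barb's method is complete: whenever all unforced outputs converge to zero, a convex functional proves it. For these systems \oag\ is the same as \ios\ up to a rearrangement of time, and the rearranged rate decides whether \ios\ itself holds. For nonlinear systems, the method with positive definite, radially unbounded functionals that are Lipschitz on bounded sets captures exactly the stability and convergence that survive integrable perturbations.

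The results have three limitations. The rate $\alpha$ comes from a compactness argument, and Example~\ref{ex-lin} shows that it cannot be bounded in terms of the dimension and the size of the coefficients. The linear proofs use arbitrarily fast switching, so they do not cover dwell-time or rate constraints on the signals. The nonlinear theorems require bounded states and perturbations that act on every equation. It would be useful to know which perturbation channels suffice in Theorem~\ref{t-nl}, and for which finite sets of matrices $\alpha$ can be taken to be a power.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l-mix}}

(a) Let $x$ be the function to be approximated. For a signal $d_j$, put
\[
\ve_j=\max_{t\le T}\Bigl|\int_0^t\bigl(A(d_j(\tau))x_\tau-\dot x(\tau)\bigr)\,d\tau\Bigr| .
\]
By Gronwall's inequality, $\|\Phi_{d_j}(t)\xi-x_t\|\le\ve_je^{aT}$ on $[0,T]$. So it is enough to find piecewise constant signals with $\ve_j\to0$.

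If $x$ is the solution for a signal $d$, choose piecewise constant signals $d_j\to d$ almost everywhere, and use dominated convergence. If $x=x^s$, let $d_j=d^1$ on the intervals $[i/j,(i+s)/j)$, $i\ge0$, and $d_j=d^0$ elsewhere. The functions $\tau\mapsto A(d^0(\tau))x_\tau$ and $\tau\mapsto A(d^1(\tau))x_\tau$ are piecewise continuous, so $\ve_j\to0$.

(b) The complexified operator in \eqref{e-mix} has norm at most $\Lambda=2a(1+2|s|)$. Start the Picard iteration from the function that equals $\xi$ on $[-\theta,0]$ and $\xi(0)$ afterwards. The iterates are polynomials in $s$, and the $k$-th increment has norm at most $\|\xi\|(\Lambda T)^k/k!$. So they converge locally uniformly in $s$, and the stated bound holds.

(c) The difference $x^s-x^0$ solves the equation for the signal $d^0$, with zero initial state and a forcing term of size at most $2ase^{aT}\|\xi\|$. Apply Gronwall's inequality.\qed

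\subsection{Proof of Lemma \ref{l-small}}

We may assume $\varphi(1)\ne0$. Put $\psi(z)=\varphi(1+z)/\varphi(1)$, and let $z_1,\dots,z_k$ be its zeros in $|z|\le2$, counted with multiplicity. Jensen's formula gives $2^k\le Q$. Let $g(z)=\psi(z)/\prod_i(z-z_i)$. By the maximum principle on $|z|\le4$, we have $|g|\le2^{-k}Q$ there. Also $|g(0)|\ge2^{-k}$.

The function $\log(2^{-k}Q/|g|)$ is thus nonnegative and harmonic on $|z|<2$, and it is at most $\log Q$ at $0$. By Harnack's inequality, it is at most $3\log Q$ on $|z|\le1$. Hence
\[
|\psi(z)|\ge Q^{-3}\prod_i|z-z_i|,\qquad|z|\le1 .
\]
Fix an integer $\kappa\ge\max\{1,\log_2Q\}$. The real points within $\delta/(4\kappa)$ of some $z_i$ form a set of measure at most $\delta/2$. At all other points of $[-1,-1+\delta]$, we have $|\psi|\ge Q^{-3}(\delta/(4\kappa))^\kappa$.\qed

\end{document}
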